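# The cost of linear partialling out in penalized LAD estimation with Cauchy errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized lasso whose penalty matrix has full row rank becomes an ordinary lasso once the unpenalized coefficients are projected out. Wu, Liang and Yang (2022) state a similar reduction for the least absolute deviation (LAD) loss. We determine, up to a logarithmic factor, what such a reduction must cost under Gaussian design and Cauchy errors. Suppose that $q$ unpenalized coefficients are removed by any linear transformation that depends only on their design matrix, and that the result is fitted with an absolute, Huber or similar convex loss. For a fixed number $r$ of penalized coefficients and any tuning, the worst-case error is, with constant probability, at least of order $q^{1/4}/\sqrt n+q/n$, up to a logarithmic factor. For $k$-sparse coefficients and the usual tuning rule, this bound is multiplied by $\sqrt{k\log(er)}$, provided $k\log(er)$ lies between a large constant and $n^{1/3}$. A Huber construction attains these rates up to a logarithmic factor whenever its error bound is small, and a pure LAD construction does so if also $q\lesssim n^{2/5}$. In contrast, the unreduced estimator has error of order $\sqrt{k\log(er)/n}$ as long as $q+k\log(er)$ is at most a small multiple of $n$.

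**Keywords** Generalized LADlasso · Frisch–Waugh–Lovell theorem · Heavy-tailed errors · Nuisance parameters · Lower bound

## 1 Introduction

Many forms of structure in regression can be expressed by a penalty $\|D\beta\|_1$. Wu et al. (2022) combine this penalty with the LAD loss and call the result the generalized LADlasso. If $D\in\mathbb R^{r\times p}$ has rank $r<p$, a change of variables splits $\beta$ into $\theta=D\beta$ and an unpenalized vector $\gamma$ of dimension $q=p-r$. The estimator becomes

$$(\hat\theta,\hat\gamma)\in\arg\min_{\theta,\gamma}\ \|y-X\theta-Z\gamma\|_1+\lambda\|\theta\|_1,\tag{1}$$

where $X$ is $n\times r$ and $Z$ is $n\times q$.

With squared loss, $\gamma$ is eliminated exactly by projecting the data on the orthogonal complement of the columns of $Z$ (Frisch and Waugh 1933; Lovell 1963). This is how Tibshirani and Taylor (2011) reduce the generalized lasso to the lasso. Lemma 1 of Wu et al. (2022) states that (1) can likewise be converted to a classical LADlasso. Their argument substitutes the LAD fit of $\gamma$. That fit is a nonlinear function of $\theta$, so the resulting criterion is not an LADlasso criterion in $\theta$.

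We ask how much of the reduction can be kept. We do not require the same solution, only the same accuracy. The test case is Cauchy noise, which the error bounds of Wang (2013) and Wu et al. (2022) expressly allow. We permit any number of contrasts $a'(y-X\theta)$ with $a'Z=0$, chosen as any function of $Z$. We call this a conversion and define it precisely in Sect. 2.

For Gaussian designs and fixed $r$, the best worst-case error of a conversion is

$$\frac{q^{1/4}}{\sqrt n}+\frac qn,\tag{2}$$

up to a logarithmic factor. The root-$n$ rate is lost as soon as $q/\log n\to\infty$, and uniform consistency is lost when $q$ is proportional to $n$. For $k$-sparse coefficients, (2) is multiplied by $\sqrt{k\log(er)}$. The lower bound in that case assumes the usual tuning rule and $C\le k\log(er)\le n^{1/3}$. The matching upper bounds assume that the error bound is small. The estimator (1) pays no price for $\gamma$ as long as $q+k\log(er)$ is at most a small multiple of $n$.

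It is well known that partialling out is not exact for quantile regression. Angrist et al. (2006) give a substitute based on weighted least squares, and Borgen et al. (2026) residualize the treatment variable alone. It is also classical that quotients of $\ell_1^n$ can be far from subspaces of $L_1$ (Figiel and Johnson 1980). These results do not bound the estimation error of the best transformation, and we know of no earlier result that does.

On the positive side, Belloni and Chernozhukov (2011) and Wang (2013) obtain the near Oracle rate when the whole coefficient vector is sparse. Belloni et al. (2015) obtain root-$n$ inference with sparse controls. For unpenalized robust regression with Gaussian design, root-$n$ accuracy of single coordinates in proportional dimension is known (El Karoui et al. 2013). Our bound for (1) is a sparse counterpart of that fact and serves as the benchmark.

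Section 2 defines conversions and gives examples. Section 3 states the lower bounds and the benchmark. Section 4 constructs nearly optimal conversions, and Sect. 5 discusses what remains open. All proofs are in the appendices.

## 2 Motivating examples

**Definition 1** A *conversion* for $Z$ is a function

$$L(v)=\sum_{j=1}^N\rho_j(a_j'v),\qquad v\in\mathbb R^n,\tag{3}$$

where $N\ge1$, each $a_j$ is nonzero with $a_j'Z=0$, and each $\rho_j$ is a nonconstant even convex function whose derivative $\psi_j$ is concave on $(0,\infty)$. The number $N$, the contrasts $a_j$ and the losses $\rho_j$ may depend on $Z$ in any way, but not on $(X,y)$. The *converted estimator* is any

$$\tilde\theta\in\arg\min_\theta\ L(y-X\theta)+\lambda\|\theta\|_1.\tag{4}$$

We set $\psi_j(0)=0$ and write $u(v)=\sum_j\psi_j(a_j'v)a_j$, which is a subgradient of $L$ at $v$.

### 2.1 Residualization

Let $P$ be the projection on the orthogonal complement of the columns of $Z$. The function $\|Pv\|_2^2$ is the conversion used by Tibshirani and Taylor (2011). Its direct LAD analogue $\|Pv\|_1$ is also a conversion. So is the sum of Huber losses of the coordinates of $Pv$, or the sum of their absolute powers with any exponent in $[1,2]$.

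### 2.2 Differencing and rank regression

Every nonzero matrix $A$ with $AZ=0$ gives the conversion $\|Av\|_1$. Then (4) is the classical LADlasso with data $(Ay,AX)$. Examples are first differences and within-group differences for fixed effects. When $Z$ is an intercept, taking all pairwise differences gives Wilcoxon rank regression (Jaeckel 1972).

### 2.3 An intercept and four observations

An exact identity fails already for $n=4$ and $Z=(1,1,1,1)'$. Every seminorm $\|v\|=\|Av\|_1$ satisfies Hlawka's inequality

$$\|x\|+\|v\|+\|z\|+\|x+v+z\|\ge\|x+v\|+\|v+z\|+\|x+z\|.$$

For the seminorm $\min_\gamma\|v-Z\gamma\|_1$ and the first three coordinate vectors, the left side is 4 and the right side is 6. This example says nothing about accuracy, to which we now turn.

## 3 Statistical properties

We consider the model

$$y=X\theta_0+Z\gamma_0+\varepsilon,\qquad 1\le q<n,$$

where $\gamma_0$ is arbitrary. We use the following assumptions.

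**Assumption 1** The errors are i.i.d. standard Cauchy and independent of $(X,Z)$.

**Assumption 2** The entries of $X$ are i.i.d. $N(0,1)$ and independent of $Z$.

**Assumption 3** The entries of $Z$ are i.i.d. $N(0,1)$.

Replacing $X$ by $X+Z\Gamma$ changes neither $\hat\theta$ nor $\tilde\theta$, so arbitrary linear confounding is covered. The letters $c,C$ denote positive absolute constants, and $c_\eta,C_\eta$ depend only on $\eta$. Their values may change from line to line. For $1\le k\le r$ we write

$$d=k\log(er).$$

The lower bounds hold for every fixed $Z$. They are expressed through

$$s=\min_{a\ne0,\ a'Z=0}\frac{\|a\|_1^2}{\|a\|_2^2},\qquad \sigma=\max\Big\{\frac{s^{1/4}}{\sqrt n},\ \frac sn\Big\}.\tag{5}$$

By the theorem of Kashin (1977) and Garnaev and Gluskin (1984), Assumption 3 gives $s\ge cq/\log(en/q)$ with probability at least $1-Ce^{-cq}$; see Foucart and Rauhut (2013, Chaps. 9 and 10). On this event,

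$$\sigma\ge c\left\{\frac{q^{1/4}}{\sqrt n\,\log^{1/4}(en/q)}+\frac{q}{n\log(en/q)}\right\}.\tag{6}$$

### 3.1 $r$ is fixed

For a conversion $L$, define

$$H_i=\sum_{j=1}^N a_{ji}^2\,\frac{\psi_j(\|a_j\|_1)}{\|a_j\|_1}.$$

Up to a constant, $H_i$ bounds the expected curvature contributed by observation $i$. The key lemma compares this curvature with the size of the score.

**Lemma 1** *Under Assumption 1, for every $Z$ and every conversion there are a number $G>0$ and a set $J\subset\{1,\dots,n\}$ with the following properties.*

*(a) Either $J$ is empty, or $|J|\le n^{2/3}$ and $\sigma\le n^{-1/3}$.*

*(b) $\sum_{i\notin J}H_i\le CG/\sigma$.*

*(c) Let $\zeta$ be independent of $\varepsilon$, with independent centered normal coordinates whose variances lie in $[0,1]$. Then $\Pr(\|u(\varepsilon+\zeta)\|_2\ge G)\ge c_0$, where $c_0>0$ is absolute.*

The observations in $J$ may have large curvature, but they are too few to detect a signal of size $c\sigma$. This leads to the first theorem.

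**Theorem 1** *Suppose Assumptions 1 and 2 hold. Fix any $Z$ and any conversion, and let $\theta_0=(t,0,\dots,0)'$ with $0<t\le c\sigma$. With probability at least $c$, every $\theta$ such that $L(y-X\theta)\le L(y)$ satisfies*

$$\|\theta-\theta_0\|_2\ge t/\sqrt{2r}.$$

*If $r=1$, every such $\theta$ is nonpositive on the same event.*

Every solution of (4) satisfies $L(y-X\tilde\theta)\le L(y)$. Theorem 1 therefore holds for all $\lambda\ge0$ at once, including data-dependent choices. It also covers adaptive weights, any other penalty minimized at zero, and any constraints that zero satisfies.

**Remark 1** The exponent $1/4$ has a simple interpretation. A contrast $a'\varepsilon$ is Cauchy with scale $\|a\|_1$, while each entry of $a$ is at most $\|a\|_1/\sqrt s$ in absolute value. An error therefore has to reach size about $\sqrt s$ before its influence is capped. A Cauchy variable clipped at $\sqrt s$ has variance of order $\sqrt s$.

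### 3.2 $r$ is high dimensional

Wang (2013) and Wu et al. (2022) choose $\lambda$ so that it dominates the score at the true parameter. For a conversion, this means that $\lambda$ is nonrandom given $Z$ and

$$\Pr\big(\|X'u(\varepsilon)\|_\infty\le\lambda\big)\ge1-\alpha.\tag{7}$$

**Theorem 2** *Suppose Assumptions 1 and 2 hold and $C\le d\le n^{1/3}$. Fix any $Z$, any conversion, and any $\lambda$ satisfying (7) with $\alpha\le c$. Let $\theta_0$ have exactly $k$ nonzero entries, each of absolute value at least $\sigma\sqrt{\log(er)}$. With probability at least $3/4$, every solution of (4) satisfies*

$$\|\tilde\theta-\theta_0\|_2\ge c\,\sigma\sqrt{k\log(er)}.$$

### 3.3 Discussion on the unconverted estimator

The next theorem shows that the loss of accuracy is caused by the conversion and not by the presence of $\gamma_0$.

**Theorem 3** *Suppose Assumptions 1–3 hold, $\theta_0$ is $k$-sparse, $\eta\in(0,1)$ and $q+d\le c_\eta n$. For a suitable $\lambda=C_\eta\sqrt{n\log(er)}$, with probability at least $1-\eta$ every solution of (1) satisfies*

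$$\|\hat\theta-\theta_0\|_2\le C_\eta\sqrt{k\log(er)/n}.$$

For example, let $r=1$, let $q=\lfloor\delta n\rfloor$ with $\delta$ small and fixed, and let $\theta_0$ be a sufficiently small positive constant. For large $n$, the estimator (1) is within $C/\sqrt n$ of $\theta_0$ with probability at least $0.99$. For every conversion, there is a probability bounded away from zero that the entire solution path is nonpositive.

## 4 The construction of nearly optimal conversions

In both theorems below, $\lambda$ is nonrandom, and the event of probability $1-\eta$ also includes $\|X'u(\varepsilon)\|_\infty\le\lambda$. Hence (7) holds for all $Z$ outside a set of probability at most $\eta/\alpha$.

### 4.1 Huber loss with a large threshold

Let $\rho_M$ be the Huber loss, with derivative $\psi_M(x)=\max\{-M,\min(x,M)\}$. Put

$$L(v)=\sum_{i=1}^n\rho_M\big((Pv)_i\big),\qquad \bar\sigma=\frac{\{q\log(eq)\}^{1/4}}{\sqrt n}+\frac qn.\tag{8}$$

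**Theorem 4** *Suppose Assumptions 1–3 hold, $\theta_0$ is $k$-sparse, $\eta\in(0,1)$ and $\bar\sigma^2d\le c_\eta$. For a suitable $M=C_\eta\sqrt{q\log(eq)}$ and a suitable $\lambda$, with probability at least $1-\eta$ every solution of (4) with the conversion (8) satisfies*

$$\|\tilde\theta-\theta_0\|_2\le C_\eta\,\bar\sigma\sqrt{k\log(er)}.$$

On the event (6), $\bar\sigma\le C\sigma\log(en)$. Thus Theorem 1, for fixed $r$, and Theorem 2 are sharp up to this factor wherever Theorem 4 also applies.

### 4.2 LAD loss on subsample residuals

For $S\subset\{1,\dots,n\}$, let $P_S$ be the residual projection computed from the rows of $Z$ in $S$. With $m=\lceil4q^{3/2}\rceil$, put

$$L(v)=\binom{n-1}{m-1}^{-1}\sum_{|S|=m}\big\|P_S(v_i)_{i\in S}\big\|_1.\tag{9}$$

With this conversion, (4) is a classical LADlasso, although it has very many rows.

**Theorem 5** *Suppose Assumptions 1–3 hold, $\theta_0$ is $k$-sparse, $\eta\in(0,1)$ and $q^{5/2}+d\sqrt q\le c_\eta n$. For a suitable $\lambda$, with probability at least $1-\eta$ every solution of (4) with the conversion (9) satisfies*

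$$\|\tilde\theta-\theta_0\|_2\le C_\eta\,q^{1/4}\sqrt{k\log(er)/n}.$$

Here the gap from the lower bounds is a factor of order $\log^{1/4}(en)$.

## 5 Discussion

Under Gaussian design and Cauchy errors, no conversion in the sense of Definition 1 preserves the accuracy of the generalized LADlasso when $\log n\ll q\le cn$. The reduction in Lemma 1 of Wu et al. (2022) therefore cannot be obtained by linear elimination of this kind, even at the level of rates. Formulations that keep $\gamma$ as an optimization variable, such as their linear program, are unaffected.

Several questions remain. We have not closed the logarithmic gap, and we do not know whether a pure LAD conversion attains (2) for $q\gg n^{2/5}$. Theorem 2 uses the rule (7) and the restriction $d\le n^{1/3}$. The lower bounds do not cover contrasts chosen after seeing $X$ or $y$. They are also specific to Cauchy errors, and other tails should give other exponents.

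## Appendix A

**Proof of Lemma 1** Put $b_{ji}=|a_{ji}|/\|a_j\|_1$ and $W_j=\|a_j\|_1\psi_j(\|a_j\|_1)>0$. Then

$$\sum_ib_{ji}=1,\qquad\sum_ib_{ji}^2\le1/s,\qquad H_i=\sum_jW_jb_{ji}^2.$$

For $x>0$ and $\tau>0$, define

$$\Omega_i(x)=\sum_jW_jb_{ji}\mathbf 1\{b_{ji}\ge x\},\qquad\pi_i=\int_0^1\min\{\Omega_i(x)^2/\tau^2,1\}\,dx.$$

The function $\Omega_i$ is nonincreasing and vanishes for $x>s^{-1/2}$. The sum $\sum_i\pi_i$ is continuous in $\tau$. It tends to $0$ as $\tau\to\infty$, and to $\sum_i\max_jb_{ji}\ge1$ as $\tau\to0$. Fix $\tau$ so that $\sum_i\pi_i=1/2$.

*Parts (a) and (b).* If $\pi_i<x\le1$, then $\Omega_i(x)<\tau$, since otherwise $\pi_i\ge x$. Consequently, for every $x>0$,

$$\sum_jW_jb_{ji}\mathbf 1\{b_{ji}>\pi_i,\ b_{ji}\ge x\}\le\min\{\Omega_i(x),\tau\}.\tag{10}$$

For each $j$ we have $\sum_ib_{ji}\mathbf 1\{b_{ji}>\pi_i\}\ge1-\sum_i\pi_i=1/2$. Letting $x\downarrow0$ in (10) and summing over $i$ gives

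$$\sum_jW_j\le2n\tau.\tag{11}$$

If $s>n^{2/3}$, take $J=\emptyset$. Then $\sigma=s/n$, and (11) gives $\sum_iH_i\le2n\tau/s=2\tau/\sigma$.

If $s\le n^{2/3}$, then $\sigma=s^{1/4}/\sqrt n\le n^{-1/3}$. Take $J=\{i:\pi_i>n^{-2/3}\}$, so that $|J|\le n^{2/3}$. By (11), the pairs $(j,i)$ with $i\notin J$ and $b_{ji}\le\pi_i$ contribute at most

$$n^{-2/3}\sum_jW_j\le2n^{1/3}\tau\le2\tau/\sigma$$

to $\sum_{i\notin J}H_i$. By (10) and the Cauchy–Schwarz inequality, the pairs with $b_{ji}>\pi_i$ contribute at most

$$\sum_i\int_0^{s^{-1/2}}\min\{\Omega_i(x),\tau\}\,dx\le(ns^{-1/2})^{1/2}\Big(\tau^2\sum_i\pi_i\Big)^{1/2}\le\tau/\sigma.$$

In both cases $\sum_{i\notin J}H_i\le3\tau/\sigma$. It remains to prove (c) with $G=c\tau$.

*Part (c).* Let $w=\varepsilon+\zeta$. Its coordinates are independent and symmetric. Fix $i$ and write $R_j=\sum_{l\ne i}a_{jl}w_l$. This is a Cauchy variable of scale at most $\|a_j\|_1$ plus a normal variable of standard deviation at most $\|a_j\|_1$. Hence

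$$\Pr(|R_j|>8\|a_j\|_1)\le1/4.$$

Put $Y_i=\Omega_i(9/|w_i|)$ and condition on $|w_i|=x$. Let $u_i^\pm$ be the value of $u_i(w)$ when $w_i=\pm x$. Then

$$u_i^+-u_i^-=\sum_j|a_{ji}|\big\{\psi_j(R_j+|a_{ji}|x)-\psi_j(R_j-|a_{ji}|x)\big\}.$$

Every term is nonnegative. A term with $b_{ji}\ge9/x$ and $|R_j|\le8\|a_j\|_1$ is at least $2W_jb_{ji}$. By Markov's inequality, with probability at least $1/2$ the indices with $|R_j|>8\|a_j\|_1$ carry at most half of the sum defining $Y_i$. In that case $u_i^+-u_i^-\ge Y_i$. The sign of $w_i$ is an independent fair sign, so

$$\Pr\big(|u_i(w)|\ge Y_i/2\ \big|\ |w_i|\big)\ge1/4.\tag{12}$$

The variables $V_i=\min(Y_i^2/\tau^2,1)$ are independent. For $0<x\le1$ we have $\Pr(9/|w_i|\le x)\ge cx$. Since $\Omega_i$ is nonincreasing, this gives $EV_i\ge c\pi_i$, and so $\mu=\sum_iEV_i\ge c$.

Let $T=\sum_iV_i\mathbf 1\{|u_i(w)|\ge Y_i/2\}$. By (12), $ET\ge\mu/4$. Also $ET^2\le E(\sum_iV_i)^2\le\mu^2+\mu$. The Paley–Zygmund inequality gives

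$$\Pr(T\ge\mu/8)\ge\frac{\mu}{64(\mu+1)}\ge c_0.$$

Since $\|u(w)\|_2^2\ge\tau^2T/4$, part (c) follows. □

From now on, $\xi$ denotes a standard normal vector in $\mathbb R^n$, independent of $(Z,\varepsilon)$. We write $I$ for the complement of $J$. The vector $v_I$ equals $v$ on $I$ and zero elsewhere, and $v_J=v-v_I$.

**Lemma 2** *For $t>0$, the vector $\Delta=u(\varepsilon+t\xi_I)-u(\varepsilon)$ satisfies*

$$E|\xi_I'\Delta|+E\|\Delta_I\|_2\le CtG/\sigma.$$

**Proof** Fix $j$ and put $\kappa=\|a_j\|_1$. Split $\psi_j$ into the function $x\mapsto\psi_j(\max\{-\kappa,\min(x,\kappa)\})$ and a remainder. The first part is monotone with total variation $2\psi_j(\kappa)$. By concavity, the remainder is Lipschitz with constant $\psi_j(\kappa)/\kappa$. The density of $a_j'\varepsilon$ is at most $1/(\pi\kappa)$, so for every real $x$,

$$E|\psi_j(a_j'\varepsilon+x)-\psi_j(a_j'\varepsilon)|\le2|x|\psi_j(\kappa)/\kappa.$$

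Apply this conditionally with $x=ta_j'\xi_I$ and sum over $j$. Each expectation in the lemma is at most $2t\sum_{i\in I}H_i$. Lemma 1(b) completes the proof. □

The next lemma collects standard facts. The formula for the conditional mean is Tweedie's (see Efron 2011).

**Lemma 3** *For $t\ge0$, let $f_t$ be the density of $\varepsilon_1+t\xi_1$, and let $\ell_t=-f_t'/f_t$.*

*(a) We have $x\ell_t(x)\ge0$ and $|\ell_t(x)|\le\min(1,3|x|)$. For $x_0\ge0$,*

$$\int_{|x|\ge x_0}|\ell_t|f_t=2f_t(x_0)\ge\frac{2}{\pi(1+x_0^2+t^2)}.$$

*(b) Given $w=\varepsilon+t\xi$, the $\xi_i$ are independent, with means $t\ell_t(w_i)$ and variances at most 3.*

*(c) For fixed $v$, the total variation distance between the laws of $\varepsilon+v$ and $\varepsilon$ is at most $\|v\|_2$. The distance between the laws of $\varepsilon+t\xi_J$ and $\varepsilon$ is at most $t^2\sqrt{|J|}$.*

**Proof** The Cauchy density satisfies $|f_0'|\le f_0$ and $|f_0''|\le2f_0$, and convolution preserves both inequalities. Thus $|\ell_t|\le1$ and $|\ell_t'|\le3$. The density $f_t$ is symmetric and unimodal. Together with Jensen's inequality for $f_t(x_0)=Ef_0(x_0-t\xi_1)$, this proves (a).

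Gaussian integration by parts gives $E(\xi_i\mid w)=t\ell_t(w_i)$ and $E(\xi_i^2\mid w)=1+t^2f_t''(w_i)/f_t(w_i)$. This proves (b).

For (c), note that $\|(\sqrt{f_0})'\|_{L_2}\le1/2$. Also $\partial_tf_t=tf_t''$, so $\|\partial_t\sqrt{f_t}\|_{L_2}\le t$. The coordinatewise Hellinger distances are therefore at most $|v_i|/2$ and $t^2/2$, respectively. Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. □

## Appendix B

**Proof of Theorem 1** Let $\xi$ be the first column of $X$ and put $w=\varepsilon+t\xi$. Then $L(y-X\theta)=L(w-X\theta)$. We first show that

$$\Pr\big(\xi'u(w)\le-\|u(w)\|_2<0\big)\ge c.\tag{13}$$

Put $w^*=\varepsilon+t\xi_I$, $v=u(w^*)$ and $\Delta=v-u(\varepsilon)$. Let $\mathcal E$ be the event $|\xi_I'\Delta|+\|\Delta_I\|_2<G/4$. By Lemma 2, $\Pr(\mathcal E^c)\le Ct/\sigma$. The vector $\xi_J$ is independent of $(\varepsilon,\xi_I)$, which determines both $v$ and $\mathcal E$.

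*Case 1: $\Pr(\|u_I(\varepsilon)\|_2\ge G/4)\ge c_0/4$.* With probability at least $c-\Pr(\mathcal E^c)$, the event $\mathcal E$ holds together with

$$\|u_I(\varepsilon)\|_2\ge G/4,\qquad\xi_I'u(\varepsilon)\le-2\|u_I(\varepsilon)\|_2.$$

These imply $v_I\ne0$ and $\xi_I'v\le-\|v_I\|_2$. With conditional probability at least $c$, we also have $\xi_J'v\le-\|v_J\|_2$. Then $\xi'v\le-\|v\|_2<0$.

*Case 2: $\Pr(\|u_I(\varepsilon)\|_2\ge G/4)<c_0/4$.* Choose an absolute $K>0$ with $\Pr(\xi_1>K)\le c_0/4$. Since $t\le\sigma\le1$, Lemma 1(c) applies to $w^*$. With probability at least $c_0/2-\Pr(\mathcal E^c)$, the event $\mathcal E$ holds together with

$$\|v\|_2\ge G,\qquad\|u_I(\varepsilon)\|_2<G/4,\qquad\xi_I'u(\varepsilon)\le KG/4.$$

Then $\|v_I\|_2\le G/2$. Hence $\|v_J\|_2\ge\|v\|_2/2\ge G/2$ and $\xi_I'v\le(K+1)\|v_J\|_2$. With conditional probability at least $c$, we also have $\xi_J'v\le-(K+3)\|v_J\|_2$. Again $\xi'v\le-\|v\|_2<0$.

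In both cases, the event in (13) with $w^*$ in place of $w$ has probability at least $c-Ct/\sigma$. By Lemma 3(c), applied conditionally on $\xi$, the laws of $(\xi,w)$ and $(\xi,w^*)$ are within total variation distance $t\sqrt{|J|}$. This is at most $t/\sigma$ by Lemma 1(a). So (13) holds when $t/\sigma$ is small enough.

Now put $g=X'u(w)$, so that $g_1=\xi'u(w)$. Given $(\varepsilon,\xi)$, the other coordinates of $g$ are independent $N(0,\|u(w)\|_2^2)$ variables. By (13) and Markov's inequality, with probability at least $c$,

$$g_1<0\quad\text{and}\quad\|g\|_2\le\sqrt{2r}\,|g_1|.$$

By convexity, $L(w-X\theta)\ge L(w)-g'\theta$. Every $\theta$ in the statement therefore has $g'\theta\ge0$, and so $g'(\theta-\theta_0)\ge t|g_1|$. Both conclusions follow. □

**Proof of Theorem 2** Choose an absolute $c_1>0$ such that the largest of $r$ independent absolute standard normal variables exceeds $c_1\sqrt{\log(er)}$ with probability at least $1/2$. Put $B=\lambda/\{c_1\sqrt{\log(er)}\}$. Conditioning on $\varepsilon$ in (7) gives

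$$\Pr(\|u(\varepsilon)\|_2>B)\le2\alpha.\tag{14}$$

If $2\alpha<c_0$, Lemma 1(c) then forces $G\le B$. In particular $\lambda>0$.

Let $z=\operatorname{sgn}(\theta_0)/\sqrt k$, $\xi=Xz$ and $t=\delta\sigma\sqrt d$, where $\delta\le1$ will be a small absolute constant. Moving from $\theta_0$ to $\theta_0-tz$ lowers the penalty by $\lambda t\sqrt k=c_1tB\sqrt d$. The point $\varepsilon+t\xi$ is the midpoint of $\varepsilon+2t\xi_I$ and $\varepsilon+2t\xi_J$, so convexity gives

$$L(\varepsilon+t\xi)-L(\varepsilon)\le t\,\xi_I'u(\varepsilon+2t\xi_I)+t\,\xi_J'u(\varepsilon+2t\xi_J).\tag{15}$$

Given $\varepsilon$, the variable $\xi_I'u(\varepsilon)$ is centered normal with variance at most $\|u(\varepsilon)\|_2^2$. By (14) and Lemma 2, the first term of (15) is at most $CtB(1+\delta\sqrt d)$, except with probability $2\alpha+1/20$.

For the second term, Lemma 1(a) and $d\le n^{1/3}$ give

$$t^2\sqrt{|J|}\le\delta^2,\qquad t^2|J|\le\delta^2d.$$

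By (14) and Lemma 3(c), $\|u(\varepsilon+2t\xi_J)\|_2\le B$ except with probability $2\alpha+4\delta^2$. Condition on $\varepsilon+2t\xi_J$ and apply Lemma 3(b) to the coordinates in $J$. On the preceding event, $\xi_J'u(\varepsilon+2t\xi_J)$ has conditional second moment at most $(3+4t^2|J|)B^2$. So the second term of (15) is also at most $CtB(1+\delta\sqrt d)$, except with probability $2\alpha+4\delta^2+1/20$.

The constants $C$ do not depend on $\delta$. For small $\delta$ and large $d$, the right side of (15) is thus at most $\lambda t\sqrt k/2$. Writing $Q$ for the objective in (4), we obtain

$$Q(\tilde\theta)-Q(\theta_0)\le-\lambda t\sqrt k/2.$$

Let $h=\tilde\theta-\theta_0$ and let $S$ be the support of $\theta_0$. On the event in (7), convexity gives

$$Q(\tilde\theta)-Q(\theta_0)\ge-\lambda\|h\|_1+\lambda(\|h_{S^c}\|_1-\|h_S\|_1)\ge-2\lambda\sqrt k\,\|h\|_2.$$

Hence $\|h\|_2\ge t/4$. The total failure probability is at most $5\alpha+4\delta^2+1/10$, which is at most $1/4$ for small $\alpha$ and $\delta$. □

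## Appendix C

We use the Gaussian min–max theorem of Gordon (1988), in the form given by Thrampoulidis et al. (2014, Theorem II.1(i)). Let $T\subset\mathbb R^r$ and $U\subset\mathbb R^n$ be compact, let $F$ be continuous on $U$, and let $g\in\mathbb R^r$ be standard normal and independent of $\xi$. Then for every real $x$,

$$\Pr\Big(\min_{h\in T}\max_{u\in U}\{u'Xh+F(u)\}<x\Big)\le2\Pr\Big(\min_{h\in T}\max_{u\in U}\{\|h\|_2\xi'u+\|u\|_2g'h+F(u)\}\le x\Big).\tag{16}$$

Choose $K=K_\eta$ so that $\Pr(\|g\|_\infty>K\sqrt{\log(er)})\le\eta$ for every $r\ge1$.

**Lemma 4** *Let $L(v)=\max_{u\in U}\{u'v-\varphi(u)\}$, where the compact set $U$ and the continuous function $\varphi$ depend only on $Z$. Let $u(v)$ be a measurable maximizer. Suppose that, for nonrandom $t,B>0$, with probability at least $1-\eta$,*

$$\max_{j=0,1,2}\|u(\varepsilon+jt\xi)\|_2\le B,\qquad\xi'u(\varepsilon+t\xi)\ge16KB\sqrt d.\tag{17}$$

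*Let $\theta_0$ be $k$-sparse and let $\lambda=2KB\sqrt{\log(er)}$. With probability at least $1-8\eta$, we have $\|X'u(\varepsilon)\|_\infty\le\lambda/2$, and every minimizer of $L(\varepsilon-Xh)+\lambda\|\theta_0+h\|_1$ has $\|h\|_2\le2t$.*

**Proof** The bound on $X'u(\varepsilon)$ fails with probability at most $2\eta$. Suppose that it holds, and let $S$ be the support of $\theta_0$. Any $h$ whose objective value is at most that of zero satisfies

$$0\ge-\tfrac\lambda2\|h\|_1+\lambda(\|h_{S^c}\|_1-\|h_S\|_1),$$

and hence $\|h\|_1\le4\sqrt k\|h\|_2$. If some minimizer has norm above $2t$, convexity gives a point of

$$T=\{h:\|h\|_2=2t,\ \|h\|_1\le8t\sqrt k\}$$

with $L(\varepsilon-Xh)\le L(\varepsilon)+2t\lambda\sqrt k$.

Apply (16) to $-X$, conditionally on $(Z,\varepsilon)$, with $F(u)=u'\varepsilon-\varphi(u)$ and $x=L(\varepsilon)+3t\lambda\sqrt k$. Choosing $u=u(\varepsilon+2t\xi)$ shows that the min–max on the right of (16) is at least

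$$L(\varepsilon+2t\xi)-8t\sqrt k\,\|g\|_\infty\|u(\varepsilon+2t\xi)\|_2.$$

By convexity,

$$L(\varepsilon+2t\xi)\ge L(\varepsilon)+t\xi'u(\varepsilon)+t\xi'u(\varepsilon+t\xi).$$

Except with probability $3\eta$, we have (17), $\xi'u(\varepsilon)\ge-KB$ and $\|g\|_\infty\le K\sqrt{\log(er)}$. The min–max is then at least $L(\varepsilon)+7tKB\sqrt d$, which exceeds $x=L(\varepsilon)+6tKB\sqrt d$. So such a point of $T$ exists with probability at most $6\eta$. □

In the remaining proofs we verify (17), and then replace $\eta$ by $\eta/8$. "With high probability" means that the failure probability can be made any prescribed fraction of $\eta$ by the choice of constants. In each proof $B$ is fixed first, using only $t\le1$. The constant in $t$ is chosen next. Finally $c_\eta$ is taken small, which ensures that $t\le1$ and that $n$ is large.

**Proof of Theorem 3** By linear programming duality, profiling out $\gamma$ in (1) gives the loss

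$$L(v)=\min_\gamma\|v-Z\gamma\|_1=\max\{u'v:\|u\|_\infty\le1,\ Z'u=0\}.$$

We may therefore take $B=\sqrt n$. Let $w=\varepsilon+t\xi$ with $t\le1$, and put $R(\gamma)=\|w-Z\gamma\|_1-\|w\|_1$. Symmetrization and contraction (Ledoux and Talagrand 1991) give

$$E\sup_{\|\gamma\|_2\le1}|R(\gamma)-ER(\gamma)|\le4\sqrt{nq}.$$

Jensen's inequality gives $ER(\gamma)\ge0$ everywhere. On the unit sphere $ER(\gamma)\ge cn$, because $E|x+\xi_1|-|x|$ is positive and continuous in $x$ and $\Pr(|w_1|\le2)\ge c$. Since $q\le c_\eta n$, with high probability $R$ is positive on the unit sphere and at least $-n/24$ in the unit ball. By convexity,

$$\|w\|_1-L(w)\le n/24.$$

Put $\ell_i=\ell_t(w_i)$ and $u=u(w)$. By Lemma 3(a), the $|\ell_i|$ are i.i.d. in $[0,1]$ with mean at least $1/\pi$. So $\|\ell\|_1\ge n/4$ with high probability. Moreover,

$$\|\ell\|_1-\ell'u=\sum_i|\ell_i|(1-u_i\operatorname{sgn}w_i)\le3\sum_i|w_i|(1-u_i\operatorname{sgn}w_i)=3\{\|w\|_1-L(w)\}.$$

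Thus $\ell'u\ge n/8$. By Lemma 3(b), given $(Z,w)$ the variable $\xi'u$ has mean $t\ell'u$ and variance at most $3n$. With high probability, $\xi'u\ge tn/8-C_\eta\sqrt n$. Hence (17) holds with $t=C_\eta\sqrt{d/n}$. □

The last two proofs use the following consequence of rotation invariance. Let $\Pi$ be a uniformly random orthogonal projection of rank $q$ in $\mathbb R^n$, and fix $v\ne0$. Then

$$\Pi v=\omega v+\zeta,\qquad\|\zeta\|_2^2=\omega(1-\omega)\|v\|_2^2,\tag{18}$$

where $\omega$ has the $\mathrm{Beta}(q/2,(n-q)/2)$ law. Given $\omega$, the direction of $\zeta$ is uniform in $v^\perp$.

**Proof of Theorem 4** The loss (8) has the form required in Lemma 4, with

$$U=P[-M,M]^n,\qquad\varphi(u)=\min\{\|x\|_2^2/2:Px=u,\ \|x\|_\infty\le M\}.$$

The function $\varphi$ is closed, convex and finite on a polytope, so it is continuous there (Rockafellar 1970, Theorem 10.2). The maximizer is $u(v)=P\psi_M(Pv)$, which is 1-Lipschitz.

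Apply (18) to $\Pi=\mathrm{Id}-P$ and $v=\varepsilon$. With high probability, $\|\varepsilon\|_2\le C_\eta n$ and $\omega\le C_\eta q/n$. Call this event $\mathcal E$. On $\mathcal E$, conditionally on $(\varepsilon,\omega)$, the tail bound for the uniform law on a sphere gives

$$\Pr(|\zeta_i|>x)\le2e^{-x^2/(2\nu^2)},\qquad\nu^2=C_\eta q.\tag{19}$$

Since $P\Pi=0$, we have $u(\varepsilon)=P\{\psi_M(\varepsilon-\Pi\varepsilon)+\Pi\varepsilon\}$. For real $x$ and $z$,

$$|\psi_M(x-z)+z|\le\min(|x|,2M)+(|z|-M)_+.$$

Therefore

$$\|u(\varepsilon)\|_2\le\Big\{\sum_i\min(|\varepsilon_i|,2M)^2\Big\}^{1/2}+\omega\|\varepsilon\|_2+\Big\{\sum_i(|\zeta_i|-M)_+^2\Big\}^{1/2}.$$

The first sum has expectation at most $3nM$. On $\mathcal E$, the middle term is at most $C_\eta q$. By (19), the last sum has conditional expectation at most $4n\nu^2e^{-M^2/(2\nu^2)}$, which is at most $C_\eta n$ when $M^2\ge2\nu^2\log(eq)$. Hence $\|u(\varepsilon)\|_2\le C_\eta n\bar\sigma$ with high probability.

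With high probability we also have $2t\|\xi\|_2\le4\sqrt n\le4n\bar\sigma$. The Lipschitz property gives the first part of (17) with $B=C_\eta n\bar\sigma$.

For the second part, monotonicity of $\psi_M$ and $t\le1$ give

$$\xi'\{u(\varepsilon+t\xi)-u(\varepsilon)\}\ge t\sum_i(P\xi)_i^2\,\mathbf 1\{|(P\varepsilon)_i|\le M/2,\ |(P\xi)_i|\le M/2\}.$$

The hypothesis implies $q\le n/2$, so $\|P\xi\|_2^2\ge n/4$ with high probability. Given $(Z,\varepsilon)$, each $(P\xi)_i$ is centered normal with variance at most 1. Also $|(P\varepsilon)_i|\le|\varepsilon_i|+|\zeta_i|$. By (19), the omitted terms have total expectation on $\mathcal E$ at most

$$n\{C/M+2e^{-M^2/(32\nu^2)}\}.$$

If the constant in $M$ is large, they sum to at most $n/8$ with high probability. Thus $\xi'u(\varepsilon+t\xi)\ge tn/8-C_\eta B$ with high probability, and (17) holds with $t=C_\eta\bar\sigma\sqrt d$. □

**Proof of Theorem 5** The loss (9) is the support function of a polytope, so Lemma 4 applies with $\varphi=0$. Let $w=\varepsilon+t\xi$, at first with $0\le t\le2$. The coordinate $u_i(w)$ is the average, over the sets $S\ni i$ of size $m$, of

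$$\kappa_i(S)=\big(P_S\operatorname{sgn}(P_S(w_l)_{l\in S})\big)_i.$$

Since $\sum_{i\in S}\kappa_i(S)^2\le m$, exchangeability gives $E\kappa_i(S)^2\le1$.

Let $z_i$ be the $i$th row of $Z$ and put $\mu_i=E\{\kappa_i(S)\mid z_i,w_i\}$. Given $(z_i,w_i)$, the variable $u_i(w)$ is a U-statistic of order $m-1$ in $n-1$ observations. Its conditional variance is at most $(m-1)/(n-1)$ times that of its kernel (Hoeffding 1948). Hence

$$E\{u_i(w)-\mu_i\}^2\le m/n.\tag{20}$$

Fix $S\ni i$, write $p_{lj}$ for the entries of $P_S$, and put $R_l=\sum_{j\in S\setminus\{i\}}p_{lj}w_j$. By the symmetry of $R_l$,

$$E\{\kappa_i(S)\mid Z,w_i\}=\operatorname{sgn}(w_i)\sum_{l\in S}|p_{il}|\Pr\big(|R_l|<|p_{il}w_i|\ \big|\ Z,w_i\big).\tag{21}$$

*Size of the score.* We claim that $E\mu_i^2\le C/\sqrt q$. For bounded $q$ this follows from $E\mu_i^2\le1$, so let $q$ be large. Apply (18) in $\mathbb R^m$ to each coordinate vector. By concentration of the beta law and of the $\ell_1$ norm on the sphere, except with probability $Cme^{-cq}$, every $l\in S$ satisfies

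$$1-p_{ll}\le2q/m,\qquad\sum_j|p_{lj}|\ge1+c\sqrt q.$$

On this event, each $R_l$ has conditional density at most $C/\sqrt q$. Also $\sum_{l\ne i}p_{il}^2\le2q/m$ and $\sum_{l\ne i}|p_{il}|\le\sqrt{2q}$. Separating the term $l=i$, we see that (21) is at most

$$C\min(1,|w_i|/\sqrt q)+C\sqrt q\,\min(1,|w_i|/m)$$

in absolute value. Off this event it is at most $\sqrt m$. Since $E\min(1,w_i^2/x^2)\le C/x$ for $x\ge1$,

$$E\mu_i^2\le C\big(q^{-1/2}+q/m+m^2e^{-cq}\big)\le C/\sqrt q.$$

Together with (20) and $q^{5/2}\le c_\eta n$, this gives the first part of (17) with $B=C_\eta\sqrt n\,q^{-1/4}$.

*Curvature.* Now let $t\le1$ and put $\ell_i=\ell_t(w_i)$. Every term of (21) is nonnegative after multiplication by $\ell_i$. We keep only the term $l=i$.

By Markov's inequality, $1-p_{ii}\le2q/m\le1/2$ with probability at least $1/2$. Then $\sum_{l\ne i}|p_{il}|\le\sqrt{2q}$. Given such a $Z$, the variable $R_i$ is symmetric and unimodal with $\Pr(|R_i|\le C\sqrt q\mid Z)\ge1/2$. Hence $\Pr(|R_i|<1/2\mid Z)\ge c/\sqrt q$. By Lemma 3(a),

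$$E(\ell_i\mu_i)\ge cq^{-1/2}E\big(|\ell_i|\mathbf 1\{|w_i|\ge1\}\big)\ge c/\sqrt q.$$

The variables $\ell_i\mu_i$ are i.i.d. with variance at most $C/\sqrt q$. By (20),

$$E\Big|\sum_i\ell_i\{u_i(w)-\mu_i\}\Big|\le\sqrt{nm}\le C\,\frac n{\sqrt q}\Big(\frac{q^{5/2}}n\Big)^{1/2}.$$

Therefore $\ell'u(w)\ge cn/\sqrt q$ with high probability. Lemma 3(b) now gives $\xi'u(w)\ge ctn/\sqrt q-C_\eta B$ with high probability. So (17) holds with $t=C_\eta q^{1/4}\sqrt{d/n}$. □
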